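# A Short Proof of the Variance Bound for Birthday Estimators of Rényi Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract:** Rényi entropy of integer order $d\ge2$ is estimated by counting $d$-wise collisions. We give a short, self-contained proof of Skorski's bias–variance theorem for this estimator, with the original constants. The variance bound follows from one observation: fixing $d$ of the $n$ samples raises the $\ell_d$-norm of their average distribution by at most $d/n$. No sum over overlapping tuples has to be estimated. The two inequalities in the theorem were printed for all $n\ge d$, and we show that they are false in that generality. We prove both for $n\ge 0.8\,d^2/\|p\|_d$, where $p$ is the sampled distribution, and the confidence bound also for all $n\ge d$ when the relative error is at most 1. This contains the range covered by the original proof. Both follow from a sharp exponential bound valid for every $n\ge d$. High-confidence and adaptive estimators are obtained as consequences.

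**Keywords:** Rényi entropy; collision estimation; birthday paradox; Maclaurin's inequality; adaptive estimation

## 1. Introduction

### 1.1. Motivation and Background

Rényi entropy [1] measures the unpredictability of a random source, and in applications it usually has to be inferred from data. For a discrete distribution $p$ and an integer $d\ge2$, it is given by

$$\mathsf H_d(p)=\frac{\log P_d}{1-d},\qquad P_d=\sum_x p(x)^d. \tag{1}$$

The *moment* $P_d$ is the probability that $d$ independent samples coincide. The *birthday estimator* $\widehat P_d$ is the fraction of $d$-element subsets of an $n$-element sample on which this happens.

Its mean is immediate. Its variance is harder to control, because subsets that share a sample are dependent. The main theorem of Skorski [2, Theorem 1] computes this variance and bounds it with explicit constants. Our aim is to prove that theorem with as little work as possible.

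### 1.2. Related Work

The earlier analyses for general $d$ that we know of follow three routes.

1. **Poissonization.** Acharya, Orlitsky, Suresh and Tyagi [3] randomize the sample size, bound the contribution of each symbol, and add the contributions using inequalities between moments. Their bound for one Poisson count of mean $\mu$ has the form $\mu^d((\mu+d)^d-\mu^d)$, a precursor of our (6).
2. **Sums over overlaps.** Obremski and Skorski [4] gave a combinatorial analysis at fixed sample size. The closest work, [2], starts from Hoeffding's variance formula for U-statistics [5], which has one term for each overlap size $k$. It compares each $P_{2d-k}$ with $P_d$, controls the ratios of consecutive terms, sums a geometric series, and estimates a quotient of falling factorials. Adibi and Krysta [6] also sort pairs of tuples by overlap and compare moments; see also [7, Appendix B].
3. **Self-bounding concentration.** Skórski [8] computes the sensitivity of a smoothed $d$-th root of the collision count, applies a concentration theorem for self-bounding functions, and then corrects the centering. This gives exponential tail bounds.

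The works [6–8] also improve the sample complexity of entropy estimation for large $d$. We do not reprove those improvements.

### 1.3. Our Contribution

1. **A variance bound without overlap counting.** We condition on the samples forming one collision, then apply Maclaurin's inequality and the triangle inequality. For every $n\ge d$, this gives
$$\mathbf E[\widehat P_d^{\,2}]\le P_d\,\big(\|p\|_d+d/n\big)^d. \tag{2}$$
The argument uses no moment other than $P_d$, no estimate of a binomial coefficient, and no concentration theorem. It does not need the exact variance formula either.
2. **The correct range of the theorem.** The inequalities of [2, Theorem 1] need a hypothesis that appears in their proof but not in their statement. We give a counterexample to the printed version and prove the inequalities under a weaker hypothesis than that proof uses. For the variance bound, the constant in our hypothesis is within one percent of the best possible.
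3. **Short derivations of the consequences.** We recover the high-confidence estimator of [2] with the same sample size. For relative error at most 1, we recover its adaptive guarantee without the term depending on the alphabet size.

The ingredients are classical. Bounding a second moment by conditioning on one occurrence is standard [9, Section 4.3], and Janson, Oleszkiewicz and Ruciński [10] iterate this idea for subgraph counts. The step we have not seen elsewhere is to bound the conditional expectation by the norm of an averaged distribution (Lemma 1).

### 1.4. Organization

Section 2 fixes the notation and two standard facts. Section 3 states the results and gives an application, and Section 4 concludes. The remaining proofs are in Appendix A. The main theorem needs only Appendices A.1–A.3.

## 2. Preliminaries

### 2.1. Basic Notation

Throughout, $n\ge d\ge2$ are integers and $X_1,\dots,X_n$ are independent samples from a distribution $p$ on a finite or countable alphabet. Logarithms are natural. We write $[n]=\{1,\dots,n\}$ and $X_R=(X_i)_{i\in R}$. The symbol $\operatorname{avg}_S$ denotes the average over all $d$-element subsets $S$ of $[n]$. We abbreviate

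$$q=\|p\|_d=P_d^{1/d}\in(0,1],\qquad \lambda=\frac{d^2}{nq}.$$

### 2.2. Entropy, Moments, and Collisions

For nonempty $S\subseteq[n]$, let $C_S$ indicate that the samples $X_i$, $i\in S$, are all equal. Summing over their common value gives

$$\mathbf E[C_S]=P_{|S|}. \tag{3}$$

By (1), a relative error $\epsilon\le1/2$ in $P_d$ causes an additive error of at most $2\epsilon/(d-1)$ in the entropy. We therefore state the results for moments.

### 2.3. Maclaurin's Inequality

We use the following form of the inequality between arithmetic and geometric means [11, Theorem 52]. Its usual proof is recalled in Appendix A.1.

**Proposition 1** (Maclaurin). *For $a_1,\dots,a_n\ge0$,*

$$\operatorname{avg}_S\prod_{i\in S}a_i\le\Big(\frac1n\sum_{i=1}^n a_i\Big)^d.$$

### 2.4. Confidence Boosting

The median trick [12] rests on a special case of Hoeffding's inequality [13]. The main theorem does not use it.

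**Proposition 2** (Hoeffding). *If $r$ independent events each have probability at most $1/4$, then the probability that at least $r/2$ of them occur is at most $e^{-r/8}$.*

## 3. Results

### 3.1. Moment Estimation

> **Algorithm 1 (Birthday estimator).** Given $X_1,\dots,X_n$, return $\widehat P_d=\operatorname{avg}_S C_S$.

The analysis rests on the fact that fixing a few samples cannot raise the expected output by much.

**Lemma 1** (Fixing Samples). *For every $R\subseteq[n]$,*

$$\mathbf E[\widehat P_d\mid X_R]\le\big(q+|R|/n\big)^d.$$

**Theorem 1** (Bias and Variance). *For every $p$ and all $n\ge d\ge2$,*

$$\mathbf E[\widehat P_d]=P_d, \tag{4}$$

$$\mathbf{Var}[\widehat P_d]=\binom nd^{-1}\sum_{k=1}^d\binom dk\binom{n-d}{d-k}\big(P_{2d-k}-P_d^2\big), \tag{5}$$

$$\frac{\mathbf{Var}[\widehat P_d]}{P_d^2}\le\Big(1+\frac d{nq}\Big)^d-1\le e^\lambda-1. \tag{6}$$

*If $n\ge\frac45d^2P_d^{-1/d}$, then*

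$$\mathbf{Var}[\widehat P_d]\le\frac{2d^2P_d^{2-1/d}}{n} \tag{7}$$

*and, for every $\epsilon>0$,*

$$\mathbf P\big[|\widehat P_d-P_d|>\epsilon P_d\big]\le\frac{2d^2}{nP_d^{1/d}\epsilon^2}. \tag{8}$$

*For $0<\epsilon\le1$, the bound (8) holds for all $n\ge d$.*

**Remark 1** (The Printed Statement). Formulas (4), (5), (7) and (8) are the four assertions of [2, Theorem 1]. There, (7) and (8) are stated for all $n\ge d$ and $\epsilon>0$, and in that form both are false.

Take $n=d=2$ and $p$ uniform on 100 symbols. Then $\widehat P_2$ is a Bernoulli variable with mean $0.01$. Its variance is $0.0099$, while the right side of (7) is $0.004$. For $\epsilon=90$, the left side of (8) is $0.01$ and the right side is $40/8100<0.005$.

The proof in [2] assumes $n\ge2d^2P_d^{-1/d}$ (its condition (A2)), and removes this assumption only for (8) with $\epsilon<1$. Theorem 1 covers all of those cases, and (6) supplies a valid variance bound in the others.

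There is almost no room to improve the variance bounds uniformly in $d$.

**Proposition 3** (Sharpness). *For each $c>0$, the supremum of $\mathbf{Var}[\widehat P_d]/P_d^2$ over all $p,d,n$ with $\lambda\le c$ equals $e^c-1$. In particular, the hypothesis $\lambda\le1.25$ of (7) cannot be relaxed to $\lambda\le1.26$.*

Higher confidence is obtained as in [2].

> **Algorithm 2 (Median of birthday estimators).** Given $\delta\in(0,1)$ and $n$ samples, set $r=\lceil8\log(1/\delta)\rceil$. Run Algorithm 1 on $r$ disjoint blocks of length $\lfloor n/r\rfloor$ and return a median of the outputs.

**Theorem 2** (High Confidence). *Let $\epsilon>0$ and $\delta\in(0,1)$, and suppose that*

$$n\ge\Big\lceil\frac{8d^2}{\epsilon^2P_d^{1/d}}\Big\rceil\cdot\lceil8\log(1/\delta)\rceil.$$

*Suppose also that the blocks have length at least $d$, so that Algorithm 2 is defined; this is automatic for $\epsilon\le1$. Then, with probability at least $1-\delta$, the output is within $\epsilon P_d$ of $P_d$.*

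### 3.2. Adaptive Estimation

The sample size in Theorem 2 depends on the unknown $P_d$. In [2, Theorem 3], this is resolved by testing a sequence of candidate values. A union bound over the candidates adds $\log\log K$ to $\log(1/\delta)$, where $K$ is the alphabet size.

We instead wait for a prescribed number of collisions. The collision count never decreases, so the analysis has to examine it at only two times.

> **Algorithm 3 (Adaptive estimator).** Given $\epsilon$ and $\delta$, set $r=\lceil8\log(3/\delta)\rceil$ and $M=(8d^2)^d/d!$.
>
> 1. Grow $r$ independent sample sequences, adding one sample to each per round. A sequence is *ready* once at least $M$ of its $d$-element subsets are collisions. Stop at the first round $\tau^*$ in which at least $r/2$ sequences are ready.
> 2. Run Algorithm 2 with parameter $\delta/3$ on $r\lceil2\tau^*/\epsilon^2\rceil$ fresh samples.

**Theorem 3** (Adaptive Estimation). *Let $\epsilon\in(0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 3 returns a value within $\epsilon P_d$ of $P_d$ and uses at most*

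$$96\,d^2\epsilon^{-2}P_d^{-1/d}\,\lceil8\log(3/\delta)\rceil$$

*samples.*

**Remark 2** (Earlier Stopping Rules). Waiting for collisions is an established idea. Bressan, Peserico and Pretto [14] use it to estimate the size of a set, and Batu and Canonne [15] use it to estimate $P_2$. Adar [16] studies instance-optimal estimation for $d=2$. Bhattacharya, Mondal and Pradhan [17] use the first $d$-wise collision to size the second phase of a weighted-sampling algorithm. Theorem 3 applies this idea, with Theorem 1 supplying the constants.

### 3.3. Application to Upper Tails

Iterating Lemma 1 in the manner of [10] bounds every moment of the estimator.

**Corollary 1** (Upper Tail). *For all $n\ge d\ge2$, integers $m\ge1$ and reals $t>0$,*

$$\mathbf E[\widehat P_d^{\,m}]\le P_d^m\,e^{\lambda m(m-1)/2},\qquad \mathbf P\big[\widehat P_d\ge e^tP_d\big]\le e^{-t^2/(2\lambda)}.$$

**Proof.** The power $\widehat P_d^{\,m}$ is an average of products $C_{S_1}\cdots C_{S_m}$, each determined by at most $md$ samples. Conditioning on those samples and applying Lemma 1 gives

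$$\mathbf E[\widehat P_d^{\,m+1}]\le\mathbf E[\widehat P_d^{\,m}]\,(q+md/n)^d\le\mathbf E[\widehat P_d^{\,m}]\,P_d\,e^{m\lambda}.$$

The first claim follows by induction. For $m=\lceil t/\lambda\rceil$ we have $\lambda(m-1)\le t$. Markov's inequality then bounds the tail by $e^{\lambda m(m-1)/2-mt}\le e^{-mt/2}\le e^{-t^2/(2\lambda)}$. □

This bound is one-sided. For two-sided exponential concentration, see [8].

## 4. Conclusions

The dependence between collisions can be controlled without counting overlaps. Once the samples of one collision are fixed, all samples are still independent, and the norm of their average distribution has grown by at most $d/n$. This yields (6) for all $n\ge d$, and with it the inequalities of [2, Theorem 1] in the corrected range given in Theorem 1.

## Appendix A. Proofs

### Appendix A.1. Proof of Proposition 1

Let $a$ be the mean of the entries. If they are not all equal, choose $a_i<a<a_j$ and replace this pair by $a$ and $a_i+a_j-a$. The pair keeps its sum, and its product grows by $(a-a_i)(a_j-a)$. As a function of the pair, the left side has the form $A+B(a_i+a_j)+D\,a_ia_j$ with $D\ge0$, so it does not decrease. After at most $n$ replacements all entries equal $a$, and the left side is $a^d$. □

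### Appendix A.2. Proof of Lemma 1

Given $X_R$, the samples are independent. The conditional law $\mu_i$ of $X_i$ is a point mass, of $\ell_d$-norm 1, when $i\in R$. Otherwise it is $p$, of norm $q$. By Proposition 1 and then the triangle inequality,

$$\mathbf E[\widehat P_d\mid X_R]=\sum_x\operatorname{avg}_S\prod_{i\in S}\mu_i(x)\le\Big\|\frac1n\sum_{i=1}^n\mu_i\Big\|_d^d\le\Big(q+\frac{|R|}n\Big)^d.\qquad\square$$

### Appendix A.3. Proof of Theorem 1

**The identities.** Equation (4) is immediate from (3). For (5), write $\mathbf{Var}[\widehat P_d]=\operatorname{avg}_S\operatorname{avg}_T\mathbf{Cov}[C_S,C_T]$, as in [2,5]. Disjoint sets contribute zero. For each $S$ and $k\ge1$, exactly $\binom dk\binom{n-d}{d-k}$ sets $T$ meet $S$ in $k$ elements. For these $C_SC_T=C_{S\cup T}$, so the covariance is $P_{2d-k}-P_d^2$.

**The inequalities.** Since $C_S$ is determined by $X_S$, Lemma 1 gives

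$$\mathbf E[\widehat P_d^{\,2}]=\operatorname{avg}_S\mathbf E\big[C_S\,\mathbf E[\widehat P_d\mid X_S]\big]\le P_d\Big(q+\frac dn\Big)^d=P_d^2\Big(1+\frac d{nq}\Big)^d\le P_d^2\,e^\lambda.$$

This proves (2) and (6).

The hypothesis of (7) says that $\lambda\le5/4$. In this range $e^\lambda-1\le2\lambda$, by convexity and $e^{5/4}<7/2$. This gives (7), and Chebyshev's inequality gives (8). If $\lambda>5/4$ and $\epsilon\le1$, then (8) holds because its right side $2\lambda/\epsilon^2$ exceeds 1. □

### Appendix A.4. Proof of Proposition 3

The upper bound is (6). For the lower bound, take $d>1/c$, $n=d^3$ and $\theta=1/(cd)$. Let $p$ have one atom of mass $\theta$, with the remaining mass spread evenly over $L$ other symbols. Then $q\ge\theta$, so $\lambda\le c$.

As $L\to\infty$, we have $P_m\to\theta^m$ for every $m\ge2$. Hence, by (5),

$$\frac{\mathbf{Var}[\widehat P_d]}{P_d^2}\longrightarrow\sum_{k=1}^d w_k\,(\theta^{-k}-1),\qquad w_k=\binom dk\frac{d^{\underline k}\,(n-d)^{\underline{d-k}}}{n^{\underline d}},$$

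where $y^{\underline j}=y(y-1)\cdots(y-j+1)$.

Now fix $k$ and let $d\to\infty$. Since $d^2/n\to0$, we have $w_k\sim d^{2k}/(k!\,n^k)=d^{-k}/k!$, so the $k$-th term tends to $c^k/k!$. All terms are nonnegative, so the lower limit of the sum is at least $\sum_{k\ge1}c^k/k!=e^c-1$.

The last assertion follows from $e^{1.26}-1>2\cdot1.26$. □

### Appendix A.5. Proof of Theorem 2

The block length $\ell$ satisfies $d^2/(\ell q)\le\epsilon^2/8$. Say that a block fails if its estimate is not within $\epsilon P_d$ of $P_d$.

If $\epsilon\le3$, then $d^2/(\ell q)\le9/8$, so (8) applies and a block fails with probability at most $1/4$. If $\epsilon>3$, a failing block has an estimate above $4P_d$, and Markov's inequality gives the same bound.

A median can fail only if at least $r/2$ blocks fail. By Proposition 2, this has probability at most $e^{-r/8}\le\delta$. □

### Appendix A.6. Proof of Theorem 3

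Put $b=8d^2$, so that $M=b^d/d!$, and regard each sequence as continuing forever. For one sequence, let $Z_m$ count the collisions among its first $m$ samples, so that $\mathbf E[Z_m]=\binom md q^d$. Let $\tau=\min\{m:Z_m\ge M\}$. By monotonicity, $\tau\le m$ if and only if $Z_m\ge M$.

**Stopping early.** For $m=\lfloor b/(2q)\rfloor$, Markov's inequality gives

$$\mathbf P[\tau\le b/(2q)]\le\frac{\mathbf E[Z_m]}M\le\Big(\frac{mq}b\Big)^d\le\frac14.$$

**Stopping late.** For $m=\lfloor3b/q\rfloor$, we have $m-d+1\ge2b/q$, and hence $\mathbf E[Z_m]\ge(2b)^d/d!\ge4M$. Applying (8) to these $m$ samples with relative error $3/4$ gives

$$\mathbf P[\tau>3b/q]\le\mathbf P\big[Z_m<\tfrac14\mathbf E[Z_m]\big]\le\frac{32d^2}{9mq}\le\frac29<\frac14.$$

**Conclusion.** The round $\tau^*$ is a median of $r$ independent copies of $\tau$. Two applications of Proposition 2 show that, with probability at least $1-2\delta/3$,

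$$4d^2/q\le\tau^*\le24d^2/q.$$

Condition on such a value of $\tau^*$. The fresh blocks have length $\lceil2\tau^*/\epsilon^2\rceil\ge8d^2/(q\epsilon^2)$, so by Theorem 2 the second step fails with probability at most $\delta/3$. The total number of samples is

$$r\big(\tau^*+\lceil2\tau^*/\epsilon^2\rceil\big)\le\frac{4r\tau^*}{\epsilon^2}\le\frac{96\,r\,d^2}{q\epsilon^2}.\qquad\square$$
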